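# The entropy cost of interconnection in switched systems: bounds from Euclidean gains that are tight up to a universal factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The topological entropy of a switched interconnected system is studied when only network-level data are known: the dimensions $n_i$ of the subsystems, upper bounds $a_{ii}$ for the matrix measures of their Jacobians, and a matrix $G$ of coupling gains. The Jacobians are assumed to be bounded and uniformly continuous near the reachable set. For Euclidean local norms, the entropy is shown to be at most $\sum_i n_i\max\{a_{ii},0\}+\Gamma(G)$, where $\Gamma(G)$ is the value of a convex program built on a small-gain condition for the squared gains. Conversely, if all $a_{ii}\ge0$, then for every $G$ and all dimensions, some periodically switched linear system with these data has entropy at least $1/801$ of this bound. If some $a_{ii}$ are negative, the converse holds with an additive loss. Bounds involving active rates, and an explicit upper bound for arbitrary local norms, are also derived. Examples show that earlier network-level bounds can be too large by a factor proportional to the number of subsystems, that switching can raise the worst-case entropy of a linear network from logarithmic to linear in its size, and that the new upper bounds fail for merely Lipschitz vector fields.

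## I. Introduction

Topological entropy [1], [2] measures how quickly the number of distinguishable trajectories of a system grows with the time horizon. In control theory it determines the data rates needed to track a state over a digital channel [3], [4].

A large system is often known only through its components. Following [5], a network of $m$ subsystems can be summarized by a matrix $N=[a_{ij}]$, where $a_{ii}$ bounds the expansion rate of subsystem $i$ and $a_{ij}$ bounds the influence of subsystem $j$ on subsystem $i$. Entropy bounds based on such data were obtained by Liberzon [6] for time-invariant systems, by Yang, Liberzon, and Hespanha [7] for switched systems, and by Yang and Liberzon [8] for time-varying systems. For a single matrix $N$, the best of them is
$$h\le n\max\{\alpha(N),0\},\tag{1}$$
where $n$ is the total dimension and $\alpha(N)$ is the spectral abscissa [8, Th. 2]. This bound charges every state coordinate with the fastest expansion rate of the whole network.

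Related work treats invariance entropy of networks [9], and upper bounds for observation rates of discrete-time networks in terms of storage functions [10]. The worst-case entropy of a given finite family of matrices is expressed in [11] through a joint spectral radius of exterior powers. To our knowledge, no earlier network-level bound comes with a comparable lower bound for general networks. How to deduce the entropy of a network from subsystem data is described as largely open in [8].

The main objective of this paper is to determine how much entropy an interconnection can add. Let $G$ be the off-diagonal part of $N$, let $n_i$ be the dimension of subsystem $i$, and let $n_{ij}:=\min\{n_i,n_j\}$. For $r\in\mathbb R^m_{>0}$, let $M(r)$ be the matrix with zero diagonal and off-diagonal entries
$$M_{ij}(r):=\frac{n_{ij}\,a_{ij}^2}{2n_ir_i(r_i+r_j)}.$$
Writing $\operatorname{spr}$ for the spectral radius, we define
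$$\Gamma(G):=\inf\Big\{\sum_{i=1}^m n_ir_i:\ r\in\mathbb R_{>0}^m,\ \operatorname{spr}M(r)\le1\Big\}.\tag{2}$$
Suppose that the data are computed with Euclidean norms, and that the Jacobians are bounded and uniformly continuous near the reachable set. If all $a_{ii}\ge0$, we prove that the supremum $H(N)$ of the entropies compatible with $N$ satisfies
$$\frac1{801}\Big(\sum_i n_ia_{ii}+\Gamma(G)\Big)\le H(N)\le\sum_i n_ia_{ii}+\Gamma(G).\tag{3}$$
The graph, the gains, and the dimensions are arbitrary. Thus, for such data, no bound can improve on the right-hand side by more than a universal factor.

Section II contains the definitions. Section III gives upper bounds, which allow $a_{ii}$ of either sign and mode-dependent data. Section IV gives the converse, which is the main contribution. Section V presents examples, Section VI and the Appendix contain the proofs, and Section VII lists what remains open.

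The upper bounds use the classical passage from volume growth to entropy [12], [13]. The estimates that produce the squared gains are related to McClelland's bound for graph energy [14] and to the row and column decompositions of [15]. The converse uses three known ideas: the expansion of minors over noncolliding paths [16], the use of random signs to remove cancellations from a squared determinant [17], and the exclusion process [18]. The new ingredients are the program (2) and a random switching signal that realizes its dual solution on all time scales of the network at once. The result is similar in spirit to the necessity of scaled small-gain conditions under time-varying perturbations [19].

*Notations:* We write $a^+:=\max\{a,0\}$ and $a^-:=\max\{-a,0\}$. The vector of ones is $\mathbf 1$, and $\|\cdot\|_F$ is the Frobenius norm. A Metzler matrix has nonnegative off-diagonal entries. For $\Phi\in\mathbb R^{n\times n}$ with singular values $s_1,\dots,s_n$, we let
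$$\omega(\Phi):=\prod_{k=1}^n\max\{s_k,1\}=\max_{0\le k\le n}\|\wedge^k\Phi\|_2.$$
Logarithms are natural unless a base is shown.

## II. Preliminaries

Consider the switched interconnected system
$$\dot x_i=f^i_\sigma(x_1,\dots,x_m),\qquad i\in\{1,\dots,m\},\tag{4}$$
with $m\ge2$, $x_i\in\mathbb R^{n_i}$, and $n=\sum_in_i$. The modes $f_p=(f_p^1,\dots,f_p^m)$ are indexed by a finite set $\mathcal P$ and are continuously differentiable and forward complete. The switching signal $\sigma:\mathbb R_{\ge0}\to\mathcal P$ is right-continuous and has finitely many switches on bounded intervals. The solution with initial state $x$ is $\xi_\sigma(t,x)$. Initial states lie in a compact set $K$ with nonempty interior.

**Assumption 1.** For some $\delta>0$, all Jacobians $J_xf_p$ are bounded and uniformly continuous on the $\delta$-neighborhood of $\bigcup_{t\ge0}\xi_\sigma(t,K)$.

This holds whenever the reachable set is bounded or the modes are linear.

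### A. Entropy definitions

A set $E\subset K$ is *$(T,\varepsilon)$-spanning* if every solution from $K$ stays at distance less than $\varepsilon$ on $[0,T]$ from some solution from $E$. Let $S(\varepsilon,T)$ be the least cardinality of such a set. The *topological entropy* of (4) is
$$h(f_\sigma,K):=\lim_{\varepsilon\searrow0}\limsup_{T\to\infty}\frac1T\log S(\varepsilon,T).$$

For $\dot x=Ax$ with constant $A$, the entropy is the sum of the positive real parts of the eigenvalues of $A$ [2]. If $A(t)$ has period $L$ and transition matrix $\Phi$, then Bowen's formula for linear maps [2], applied to $\Phi(L,0)$, shows that the entropy is at least
$$\chi(A):=\frac1L\sum_{z\in\operatorname{spec}\Phi(L,0)}(\log|z|)^+,\tag{5}$$
where eigenvalues are counted with multiplicity.

### B. Active rates and network matrices

As in [7], the *active rate* $\rho_p(t)$ is the fraction of $[0,t]$ on which $\sigma=p$. We let $\hat\rho_p:=\limsup_{t\to\infty}\rho_p(t)$ and denote by $\mathcal P^+:=\{p:\hat\rho_p>0\}$ the set of *strongly persistent* modes.

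Fix a local norm on each $\mathbb R^{n_i}$. These norms induce operator norms $\|\cdot\|$ on matrix blocks, and matrix measures $\mu_i(B):=\lim_{t\searrow0}(\|I+tB\|-1)/t$. A block matrix $A=[A_{ij}]$ is *dominated* by a Metzler matrix $N=[a_{ij}]$ if
$$\mu_i(A_{ii})\le a_{ii},\qquad \|A_{ij}\|\le a_{ij}\quad(i\ne j).$$

We call $N_p=[a_p^{ij}]$ a *network matrix* of a mode $p\in\mathcal P^+$ if, for every $\eta>0$, the matrix $N_p+\eta\mathbf 1\mathbf 1^\top$ dominates $J_xf_p$ on $\xi_\sigma(t,K)$ for all large $t$ with $\sigma(t)=p$. Its off-diagonal part $G_p$ is the *gain matrix*. The entrywise upper limits in [7, Sec. IV-A], when finite, form network matrices in this sense.

## III. Entropy of switched interconnected systems

### A. General local norms

For a Metzler matrix $N$ and $v\in\mathbb R^m_{>0}$, let
$$U(N,v):=\frac12\sum_{i=1}^mn_i\Bigg(a_{ii}+\sqrt{a_{ii}^2+\sum_{j\ne i}a_{ij}^2\frac{v_j}{v_i}}\Bigg).$$
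The two theorems of this section are proved in Subsection VI-C.

**Theorem 1.** *Suppose that Assumption 1 holds, and let $N_p$, $p\in\mathcal P^+$, be network matrices with respect to arbitrary local norms. Then, for every $v\in\mathbb R^m_{>0}$,*
$$h(f_\sigma,K)\le\limsup_{t\to\infty}\sum_{p\in\mathcal P^+}U(N_p,v)\,\rho_p(t).$$

Note that the gains entering a subsystem are combined by a root sum of squares. Also, each subsystem contributes its own term, weighted by its own dimension.

### B. Euclidean local norms

Theorem 1 charges each coupling to the subsystem that receives it. With Euclidean norms, the charge can be shared between its two ends. Let
$$\psi(a,r):=\max_{0\le u\le1}\big(au+2ru(1-u)\big)\le a^++\frac r2$$
and
$$W(N,r,v):=\sum_{i=1}^mn_i\psi(a_{ii},r_i)+\sum_{i\ne j}\frac{n_{ij}a_{ij}^2v_j}{4(r_i+r_j)v_i}.$$

**Theorem 2.** *Suppose that Assumption 1 holds, and let $N_p$, $p\in\mathcal P^+$, be network matrices with respect to Euclidean local norms. Then, for all vectors $v,r_p\in\mathbb R^m_{>0}$,*
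$$h(f_\sigma,K)\le\limsup_{t\to\infty}\sum_{p\in\mathcal P^+}W(N_p,r_p,v)\,\rho_p(t).$$

Other inner-product norms are covered by a block-diagonal change of coordinates. Optimizing the free parameters separates the contribution of the subsystems from that of the interconnection.

**Corollary 1.** *Under the hypotheses of Theorem 2, the following hold.*

1. *If a gain matrix $G$ satisfies $G\ge G_p$ entrywise for all $p\in\mathcal P^+$, then*
$$h(f_\sigma,K)\le\limsup_{t\to\infty}\sum_{p\in\mathcal P^+}\sum_{i=1}^mn_i(a_p^{ii})^+\rho_p(t)+\Gamma(G).\tag{6}$$
2. *If there are at most $\nu$ distinct matrices among the $G_p$, and $\bar G:=\sum_{p\in\mathcal P^+}\hat\rho_pG_p$, then*
$$h(f_\sigma,K)\le\sum_{p\in\mathcal P^+}\sum_{i=1}^mn_i(a_p^{ii})^+\hat\rho_p+\sqrt\nu\,\Gamma(\bar G).\tag{7}$$

*Proof.* Since $M(r)$ is homogeneous of degree $-2$, the infimum in (2) is unchanged if we require $\operatorname{spr}M(r)<1$. Take such an $r$, and let $v:=(I-M(r))^{-1}\mathbf 1>0$ and $R:=\sum_in_ir_i$. Write $F(G)$ for the second sum in $W$. The inequality $M(r)v\le v$ gives $F(G)\le R/2$. Hence $W(N_p,r,v)\le\sum_in_i(a_p^{ii})^++R$, which proves (6).

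For (7), choose $r$ and $v$ in the same way for $\bar G$, and take $r_p=s_pr$ with $s_p>0$. Then
$$W(N_p,r_p,v)\le\sum_in_i(a_p^{ii})^++\frac{s_pR}2+\frac{F(G_p)}{s_p}.$$
The infimum of the last two terms over $s_p$ is $\sqrt{2RF(G_p)}$. Let $G_c$ run over the distinct gain matrices, and let $w_c$ be the sum of $\hat\rho_p$ over the modes with $G_p=G_c$. The function $F$ is a weighted sum of squares of nonnegative entries, so
$$\sum_cw_c\sqrt{2RF(G_c)}\le\Big(2R\nu\sum_cF(w_cG_c)\Big)^{1/2}\le\sqrt{2R\nu F(\bar G)}\le\sqrt\nu\,R.\qquad\blacksquare$$

**Remark 1.** The quantity $\Gamma$ has the following properties.

1. The nonzero entries of $M(r)$ are log-convex in $r$. By Kingman's theorem [20], $\operatorname{spr}M(r)$ is log-convex or identically zero. Thus (2) is a convex program in $m$ variables.
2. Consider the graph with an edge $j\to i$ whenever $i\ne j$ and $a_{ij}>0$. The spectral radius of $M(r)$ is the maximum over the strongly connected components, so $\Gamma$ is additive over them. By Lemma 3 below, $\Gamma(G)=0$ exactly when the graph is acyclic. For cascades, (6) therefore has the same form as the mode-by-mode bound for uncoupled subsystems in [7, Sec. IV-B].
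3. Taking all $r_i$ equal gives $\Gamma(G)\le\frac n2\sqrt{\operatorname{spr}(G\circ G)}\le\frac n2\operatorname{spr}G$, where $\circ$ is the entrywise product. For a zero diagonal, (6) is thus at most half of (1).

## IV. Worst-case entropy

Throughout this section the local norms are Euclidean. The next theorem is proved in Subsection VI-D.

**Theorem 3.** *Let the dimensions $n_1,\dots,n_m$ be arbitrary, and let $N$ be any Metzler matrix, with gain matrix $G$. There exist finitely many linear modes, each dominated by $N$, and a periodic switching signal such that*
$$h(f_\sigma,K)\ge\frac{\Gamma(G)}{800}-\sum_{i=1}^mn_ia_{ii}^-.\tag{8}$$
*If $\Gamma(G)>0$, then the quantity (5) for this system is strictly larger than the right-hand side.*

For fixed dimensions, let $H(N)$ be the supremum of $h(f_\sigma,K)$ over all systems (4), switching signals, and initial sets such that Assumption 1 holds and $N$ is a network matrix of every strongly persistent mode. By definition, $H(N)$ is the best upper bound that can be deduced from these data.

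**Corollary 2.** *For Euclidean local norms and every Metzler matrix $N$,*
$$\max\Big\{\sum_in_ia_{ii}^+,\ \frac{\Gamma(G)}{800}-\sum_in_ia_{ii}^-\Big\}\le H(N)\le\sum_in_ia_{ii}^++\Gamma(G).$$
*In particular, (3) holds if all $a_{ii}\ge0$.*

*Proof.* The uncoupled system $\dot x_i=a_{ii}x_i$ has entropy $\sum_in_ia_{ii}^+$. The other two inequalities are (8) and (6). Finally, $\max\{a,b/800\}\ge(a+b)/801$. $\blacksquare$

Define the *cost* of an interconnection $G$ as the least number that, added to the uncoupled bound $\sum_in_ia_{ii}^+$, bounds $H(N)$ for every diagonal. Corollary 2 shows that this cost lies between $\Gamma(G)/800$ and $\Gamma(G)$.

There is also a converse for mode-dependent gains.

**Corollary 3.** *Let $G_1,\dots,G_\nu$ be gain matrices, let $w_1,\dots,w_\nu>0$ sum to one, and let $\bar G:=\sum_cw_cG_c$. Consider all systems with Euclidean local norms that satisfy Assumption 1, have convergent active rates, and whose strongly persistent modes fall into $\nu$ classes, where class $c$ has network matrix $G_c$ (with zero diagonal) and total asymptotic active rate $w_c$. The supremum of their entropies lies between $\Gamma(\bar G)/800$ and $\sqrt\nu\,\Gamma(\bar G)$.*

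*Proof.* The upper bound is (7). For the lower bound we may assume that $\Gamma(\bar G)>0$. Theorem 3 gives a periodic $\bar A(t)$, dominated by $\bar G=[\bar a^{ij}]$, with $\chi(\bar A)>\Gamma(\bar G)/800$.

For each of its values $\bar A$, let $A_c$ have blocks $(a_c^{ij}/\bar a^{ij})\bar A_{ij}$, where $0/0:=0$. Then $A_c$ is dominated by $G_c$, and $\sum_cw_cA_c=\bar A$. Replace each interval on which $\bar A(t)$ is constant by $k$ equal cycles through $A_1,\dots,A_\nu$, with time fractions $w_1,\dots,w_\nu$. By the Lie product formula, the transition matrix over one period converges to that of $\bar A$ as $k\to\infty$. Since (5) is continuous in this matrix, the strict inequality persists for large $k$. $\blacksquare$

**Remark 2.** Some correction for negative $a_{ii}$ is necessary in (8). If $N$ is Hurwitz, then every switched linear system dominated by $N$ has zero entropy by (1), although $\Gamma(G)$ may be positive. For strongly contracting subsystems, one should take the minimum of (1) and the bounds of Section III. We do not determine the order of $H(N)$ in that regime.

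## V. Examples

In this section the subsystems are scalar and all nonzero gains equal one. Unless stated otherwise, $a_{ii}=0$.

### A. Comparison with earlier bounds

**Example 1 (regular networks).** Suppose that every node has $d\geq1$ incoming and $d$ outgoing edges. Then (1) gives $md$.

For $r_i=\sqrt d/2$, the matrix $M(r)$ is doubly stochastic and the gradient of $\operatorname{spr}M(r)$ is a negative multiple of $\mathbf 1$. By convexity this $r$ is optimal, so $\Gamma(G)=m\sqrt d/2$. Hence the worst-case entropy of *every* such network is of order $m\sqrt d$.

The $d$-dimensional hypercube has a symmetric signed adjacency matrix $A$ with $A^2=dI$ [21]. The system $\dot x=Ax$ has entropy exactly $m\sqrt d/2$. Thus the coefficient of $\Gamma$ in (6) cannot be lowered.

Theorem 1 can also be exact for contracting subsystems. On the complete graph with $a_{ii}=1-m/2$, it gives $m/2$ for $v=\mathbf 1$. This value is attained by $A=\mathbf 1\mathbf 1^\top-\frac m2I$, whereas (1) gives $m^2/2$.

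**Example 2 (a hub).** Join a hub to $d$ leaves in both directions. Then (1) gives $(d+1)\sqrt d$. Take $r_i=\sqrt d$ at the hub and $r_i=1/(4\sqrt d)$ at the leaves. Then $\operatorname{spr}M(r)\le1$, so $\Gamma(G)\le\frac54\sqrt d$. The system $\dot x=Gx$ has entropy $\sqrt d$. Hence (1) is too large by a factor of order $m$.

### B. The roles of switching and differentiability

**Example 3 (switching is needed in Theorem 3).** Take $k=2^L$ directed cycles of length $L\ge3$ that share one node and are otherwise disjoint, so that $m=1+k(L-1)$.

Let $A$ be any constant matrix dominated by $N$. No two cycles are disjoint, so $\det(sI-A)=F(s)\prod_i(s-A_{ii})$, where $1-F$ has one term for each cycle. Since $A_{ii}\le0$, we have $|1-F(\mathrm iy)|\le k/|y|^L$ for real $y\neq0$. Bode's sensitivity integral then shows that the entropy of $\dot x=Ax$ equals
$$\frac1{2\pi}\int_{-\infty}^\infty\log|F(\mathrm iy)|\,dy\le\frac1\pi\int_0^\infty\log\big(1+(2/y)^L\big)\,dy=\frac2{\sin(\pi/L)}\le L\le\log_2m.$$

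Now apply Lemma 4 below with the rate $\lambda=1/(\sqrt{96}\,e^3)$ on every edge. The right-hand side of (11) equals
$$\frac{k\lambda}8\Big(L\log\frac1{24e^4\lambda^2}-2\log\frac{k+1}2\Big)\ge\frac{kL\lambda}4>\frac m{800}.$$
So periodic switching produces entropy greater than $m/800$, while every time-invariant linear system with the same data has entropy at most $\log_2m$.

**Example 4 (Lipschitz continuity is not enough).** On the complete graph, Theorem 1 gives $m\sqrt{m-1}/2$. We construct a Lipschitz vector field with the same gains whose entropy is of order $m^2$ as $m\to\infty$, which is the order of (1).

Let $m\ge10$ and $Q:=\lfloor e^{m/400}\rfloor$. By random choice and Hoeffding's inequality, there are $Q$ words in $\{0,1\}^m$ such that, for any distinct words $c$ and $c'$, at least $m/5$ entries of $c-c'$ equal $1$. Let $Z_0$ consist of all points $\mathbf 1+\sum_{l\ge1}3^{-l}c_l$ formed from these words, and let $Z:=\{sz:s>0,\ z\in Z_0\}$.

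Take $s\ge s'>0$ and $z,z'\in Z_0$ whose words first differ at position $l$, with $l=\infty$ if $z=z'$. Let
$$w:=sz-s'z'=(s-s')z+s'(z-z'),\qquad\beta:=s-s'+s'3^{-l}.$$
All entries of $w$ have modulus at most $3\beta/2$, and at least $m/5$ of them are at least $\beta/2$. Hence $\frac m{30}|w_i|\le\sum_{j\ne i}|w_j|$ for every $i$. Therefore the McShane extension [22]
$$f^i(x):=\inf_{y\in Z}\Big(\frac m{30}y_i+\sum_{j\ne i}|x_j-y_j|\Big)$$
equals $\frac m{30}x_i$ on $Z$. It is independent of $x_i$ and is $1$-Lipschitz in each other variable.

Solutions starting in $Z_0$ are $e^{mt/30}z$. At time $30l\log3/m$, there are $Q^l$ of them at mutual distances at least $1/2$. For $K=[1,3/2]^m$, the entropy is thus at least $m\log Q/(30\log3)$.

In particular, the bounds of Section III cannot follow from pairwise estimates for the distance between solutions alone, since such estimates also hold for Lipschitz fields.

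## VI. Proofs of main results

We first state four lemmas, which are proved in the Appendix.

### A. Upper bounds for volume growth

Let $\Phi_x(t,s)$ be the transition matrix of $\dot y=J_xf_{\sigma(t)}(\xi_\sigma(t,x))\,y$. The first lemma is a version of the standard estimate in [12], [13].

**Lemma 1.** *Suppose that Assumption 1 holds and that there are constants $C>0$, $t_0\geq0$, and $c_p\ge0$ such that*
$$\omega(\Phi_x(t,s))\le C\exp\int_s^tc_{\sigma(u)}\,du\qquad\forall x\in K,\ t\ge s\ge t_0.$$
*Then $h(f_\sigma,K)\le\limsup_{t\to\infty}\sum_{p\in\mathcal P^+}c_p\rho_p(t)$.*

**Lemma 2.** *Let $A(t)$ be piecewise continuous, with transition matrix $\Phi$. Suppose that it is dominated by a piecewise-constant $N(t)$ with positive off-diagonal entries, and let $v\in\mathbb R^m_{>0}$. There is a constant $C$, depending only on $v$ and the local norms, such that the following hold for all $t\ge s$.*

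1. *For arbitrary local norms, $\omega(\Phi(t,s))\le C\exp\int_s^tU(N(u),v)\,du$.*
2. *For Euclidean local norms and every piecewise-constant $r(t)\in\mathbb R^m_{>0}$, we have $\omega(\Phi(t,s))\le C\exp\int_s^tW(N(u),r(u),v)\,du$.*

### B. Circulations and lower bounds for volume growth

Nonnegative numbers $q_{ij}$ form a *circulation* if $\sum_jq_{ij}=\sum_jq_{ji}$ for every $i$. We denote this common value by $q_i$. The optimality conditions for (2) produce a circulation.

**Lemma 3.** *Let $G$ be irreducible and of size at least two. Then $\Gamma:=\Gamma(G)$ is positive and is attained at some $r$. Moreover, there is a circulation $q$, positive exactly on the edges, such that $\sum_{i,j}q_{ij}=1$,*
$$q_i\le\frac{2n_ir_i}\Gamma\qquad\forall i,\tag{9}$$
*and*
$$\sum_{j\to i}q_{ij}\log\frac{M_{ij}(r)\,q_i}{q_{ij}}=0.\tag{10}$$

The next lemma converts any circulation into a switching signal. It is the main step in the proof of Theorem 3.

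**Lemma 4.** *Consider a directed graph on $\{1,\dots,n\}$ without loops, with a gain $b_{ij}>0$ on each edge $j\to i$. Let $\lambda$ be a circulation that is positive exactly on the edges, and let $d_1,\dots,d_n\in\mathbb R$. Let $\mathcal A$ be the finite set of matrices with $A_{ii}=d_i$, with $A_{ij}\in\{0,\pm b_{ij}\}$ on the edges, and with zeros elsewhere. Let*
$$\beta^*:=\frac18\sum_{j\to i}\lambda_{ij}\log\frac{b_{ij}^2}{12e^4\lambda_{ij}(\lambda_i+\lambda_j)}-\sum_{i=1}^nd_i^-.\tag{11}$$
*Then, for every $\beta<\beta^*$, there is a periodic piecewise-constant $A:\mathbb R_{\ge0}\to\mathcal A$ with $\chi(A)>\beta$.*

### C. Proofs of Theorems 1 and 2

Fix $\eta>0$. For $p\in\mathcal P^+$, let $N_p':=N_p+\eta\mathbf 1\mathbf 1^\top$. For every other mode, let $r_p:=\mathbf 1$ and let $N_p'$ be a positive matrix that dominates $J_xf_p$ on the reachable set. Such a matrix exists by Assumption 1.

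There is a $t_0$ such that $N'_{\sigma(t)}$ dominates $J_xf_{\sigma(t)}(\xi_\sigma(t,x))$ for all $t\ge t_0$ and $x\in K$. By Lemma 2, Lemma 1 applies with $c_p=U(N_p',v)$. In the Euclidean case it also applies with $c_p=W(N_p',r_p,v)$. Letting $\eta\searrow0$ proves both theorems. $\blacksquare$

### D. Proof of Theorem 3

If $\Gamma(G)=0$, then the uncoupled system satisfies (8). So assume that $\Gamma(G)>0$.

First, we round the dimensions. Let $n_i'$ be the largest power of two not exceeding $n_i$, and let $M'$ and $\Gamma'$ be defined with these dimensions. If $r'$ is feasible for $\Gamma'(G)$, let $r_i:=2n_i'r_i'/n_i\ge r_i'$. Since $n_{ij}\le2n_{ij}'$, we have $M(r)\le M'(r')$. Hence
$$\Gamma(G)\le2\Gamma'(G).\tag{12}$$
We will couple only $n_i'$ coordinates of subsystem $i$. The others are isolated nodes in Lemma 4. Every coordinate of subsystem $i$ receives the diagonal entry $a_{ii}$.

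Second, we pass to scalar nodes. Fix a strongly connected component with at least two subsystems. For the moment, drop the primes, and let $\Gamma$, $r$, and $q$ be given by Lemma 3 for this component and the rounded dimensions.

Label the coupled coordinates by $(i,k)$ with $0\le k<n_i$. For each edge $j\to i$ of the component, draw an edge $(j,k')\to(i,k)$ whenever $k\equiv k'\pmod{n_{ij}}$. There are $\bar n_{ij}:=\max\{n_i,n_j\}$ such edges. Give each of them the gain and the rate
$$b=a_{ij}\sqrt{n_{ij}/\bar n_{ij}},\qquad\lambda=\gamma q_{ij}/\bar n_{ij},\qquad\text{where }\gamma:=\frac\Gamma{\sqrt{24}\,e^3}.$$

Up to permutations, a block supported on these edges is a direct sum of $n_{ij}$ row or column vectors, each with $\bar n_{ij}/n_{ij}$ entries. If its entries have modulus at most $b$, then its norm is at most $a_{ij}$. Thus all matrices in the resulting set $\mathcal A$ are dominated by $N$.

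The edges are spread evenly over the coordinates at both ends. Hence the rates form a circulation. By (9), its value at each coordinate $(i,k)$ is
$$\ell_i:=\gamma q_i/n_i\le2\gamma r_i/\Gamma.$$
Using (9) once more, we obtain
$$\frac{b^2}{\lambda(\ell_i+\ell_j)}=\frac{2n_ir_i(r_i+r_j)M_{ij}(r)}{\gamma q_{ij}(\ell_i+\ell_j)}\ge\frac{\Gamma^2}{2\gamma^2}\cdot\frac{M_{ij}(r)\,q_i}{q_{ij}}.$$
By (10), the component contributes to the first term of (11) at least
$$\frac\gamma8\log\frac{\Gamma^2}{24e^4\gamma^2}=\frac\gamma4>\frac\Gamma{394}.$$

Finally, we sum over the components. By additivity of $\Gamma'$ and by (12),
$$\beta^*>\frac{\Gamma(G)}{788}-\sum_in_ia_{ii}^-.$$
Lemma 4 and (5) complete the proof. $\blacksquare$

## VII. Conclusion

For Euclidean local norms and under Assumption 1, the entropy cost of an interconnection was determined up to a universal factor by the convex program (2). This also determines the worst-case entropy up to a universal factor when all local rates $a_{ii}$ are nonnegative.

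Several questions remain open. We do not know the order of $H(N)$ when the subsystems are strongly contracting but $N$ is not Hurwitz, nor the analogue of (3) for arbitrary local norms. The constant $800$ has not been optimized. The construction in Theorem 3 may use many modes and fast switching, and the worst case under a dwell-time constraint or with few modes may be smaller.

## Appendix: Proofs of technical lemmas

### A. Proof of Lemma 1

Use the Euclidean norm, and let $\kappa$ bound the Jacobians in Assumption 1. Fix $L>0$, let $t_l:=t_0+lL$, and let $\varphi_l$ be the flow map from time $t_l$ to time $t_{l+1}$.

For small $\varepsilon$, a solution that is within $\varepsilon$ of $y\in\xi_\sigma(t_l,K)$ at time $t_l$ stays within $\varepsilon e^{\kappa L}<\delta$ of the solution through $y$ until time $t_{l+1}$. By uniform continuity of the Jacobians and Grönwall's inequality,
$$|\varphi_l(y')-\varphi_l(y)-J\varphi_l(y)(y'-y)|\le\varepsilon\qquad\text{whenever }|y'-y|\le\varepsilon,$$
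for all small $\varepsilon$, uniformly in $l$ and $y$.

Thus $\varphi_l$ maps the closed $\varepsilon$-ball around $y$ into a box with half-sides $(s_k+1)\varepsilon$, where the $s_k$ are the singular values of $J\varphi_l(y)$. This box is covered by at most $(5\sqrt n)^n\omega(J\varphi_l(y))$ cubes of diameter $\varepsilon$. In each cube that meets $\xi_\sigma(t_{l+1},K)$, choose a point of that set as a new center.

Start from a finite cover of $\xi_\sigma(t_0,K)$ by $\varepsilon$-balls centered in it, and iterate. This gives at most
$$C_\varepsilon\big((5\sqrt n)^nC\big)^l\exp\int_{t_0}^{t_l}c_{\sigma(u)}\,du$$
sequences of centers, and every solution from $K$ follows one of them within $\varepsilon$ at times $t_0,\dots,t_l$. For small $\varepsilon$, two solutions that follow the same sequence stay within $2\varepsilon e^{\kappa\max\{L,t_0\}}$ of each other on $[0,t_l]$. Choosing one solution for each sequence that is used gives a spanning set. Hence
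$$h(f_\sigma,K)\le\frac{\log((5\sqrt n)^nC)}L+\limsup_{t\to\infty}\sum_{p\in\mathcal P}c_p\rho_p(t).$$
Let $L\to\infty$, and note that $\rho_p(t)\to0$ for $p\notin\mathcal P^+$. $\blacksquare$

### B. Proof of Lemma 2

Let $Y(t)$ be an $n\times k$ solution of $\dot Y=AY$ of rank $k$. Let $\Sigma(t)=\operatorname{diag}(\Sigma_1,\dots,\Sigma_m)$ be positive definite, and let $V:=\frac12\log\det(Y^\top\Sigma^{-1}Y)$. Differentiation gives
$$\dot V=\tfrac12\operatorname{tr}\big(P\,\Sigma^{-1/2}(A\Sigma+\Sigma A^\top-\dot\Sigma)\Sigma^{-1/2}\big),\tag{13}$$
where $P$ is the orthogonal projection onto the range of $\Sigma^{-1/2}Y$. Since $P^2=P$,
$$\sum_{j\ne i}P_{ij}P_{ij}^\top=P_{ii}-P_{ii}^2.\tag{14}$$

The norm $\|\wedge^k\Phi(t,s)\|_2$ is the largest factor by which $\sqrt{\det Y^\top Y}$ can grow from time $s$ to time $t$. It therefore suffices to find $\Sigma$ with $\Sigma(s)\succeq cI$, $\Sigma(t)\preceq c'I$, and $\dot V\le U$ or $\dot V\le W$, respectively, where $c,c'>0$ depend only on $v$ and the norms. We write $B_{ij}:=\Sigma_i^{-1/2}A_{ij}\Sigma_j^{1/2}$.

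*Part 1.* Let $g_i^2:=\sum_{j\ne i}a_{ij}^2v_j/v_i$ and $\theta_i:=a_{ii}+\sqrt{a_{ii}^2+g_i^2}>0$. Then $\kappa_i:=\theta_i-2a_{ii}$ equals $g_i^2/\theta_i$.

For a positive semidefinite $X$, let $[X]_i$ be the maximum of $z^\top Xz$ over the unit ball of the dual of the $i$-th local norm. Then $[EXE^\top]_i\le\|E\|^2[X]_j$ for all $E\in\mathbb R^{n_i\times n_j}$. Choose $c>0$ with $[cI]_i\le v_i$ for all $i$, and define $\Sigma$ by the linear equations
$$\dot\Sigma_i=A_{ii}\Sigma_i+\Sigma_iA_{ii}^\top-\theta_i\Sigma_i+\frac1{\theta_i}\sum_{j\ne i}A_{ij}\Sigma_jA_{ij}^\top,\qquad\Sigma_i(s)=cI.$$

Let $\Psi_i$ be the transition matrix of $A_{ii}-\frac12\theta_iI$. Coppel's inequality [23] gives $\|\Psi_i(t,u)\|^2\le\exp(-\int_u^t\kappa_i)$. By variation of constants,
$$\Sigma_i(t)=c\,\Psi_i(t,s)\Psi_i(t,s)^\top+\int_s^t\Psi_i(t,u)\Big(\frac1{\theta_i}\sum_{j\ne i}A_{ij}\Sigma_jA_{ij}^\top\Big)(u)\,\Psi_i(t,u)^\top du.$$
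The right-hand side preserves positive semidefiniteness. It also preserves the bounds $[\Sigma_i]_i\le v_i$, because
$$v_ie^{-\int_s^t\kappa_i}+\int_s^tv_i\kappa_i(u)e^{-\int_u^t\kappa_i}\,du=v_i.$$
Picard iteration from zero now shows that $\Sigma_i(t)\succ0$ and $[\Sigma_i(t)]_i\le v_i$ for all $t\ge s$. In particular, $\Sigma(t)\preceq c'I$.

For this $\Sigma$, equation (13) becomes
$$\dot V=\sum_i\Big(\frac{\theta_i}2\operatorname{tr}P_{ii}+\sum_{j\ne i}\Big(\operatorname{tr}(P_{ij}^\top B_{ij})-\frac1{2\theta_i}\|P_{ii}^{1/2}B_{ij}\|_F^2\Big)\Big).$$
Let $Q_{ij}:=(P_{ii}^{1/2})^\dagger P_{ij}$, where $\dagger$ denotes the pseudoinverse. By (14), $P_{ij}=P_{ii}^{1/2}Q_{ij}$ and $\sum_{j\ne i}\|Q_{ij}\|_F^2\le n_i-\operatorname{tr}P_{ii}$. Young's inequality gives
$$\operatorname{tr}(P_{ij}^\top B_{ij})\le\frac{\theta_i}2\|Q_{ij}\|_F^2+\frac1{2\theta_i}\|P_{ii}^{1/2}B_{ij}\|_F^2.$$
Hence $\dot V\le\frac12\sum_in_i\theta_i=U$.

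*Part 2.* Take $\Sigma_i=v_iI$. Then $\|B_{ij}\|_F^2\le n_{ij}a_{ij}^2v_j/v_i$ for $i\neq j$. By (13) and Young's inequality,
$$\dot V\le\sum_ia_{ii}\operatorname{tr}P_{ii}+\sum_{i\ne j}\Big((r_i+r_j)\|P_{ij}\|_F^2+\frac{\|B_{ij}\|_F^2}{4(r_i+r_j)}\Big).$$
By symmetry of $P$ and (14),
$$\sum_{i\ne j}(r_i+r_j)\|P_{ij}\|_F^2=2\sum_ir_i\operatorname{tr}(P_{ii}-P_{ii}^2).$$
The eigenvalues of $P_{ii}$ lie in $[0,1]$, so $\dot V\le W$. $\blacksquare$

### C. Proof of Lemma 3

The spectral radius of $M(r)$ is at least the geometric mean of its entries along any cycle. For bounded $r$, the entries on the edges are bounded away from zero, and those in row $i$ tend to infinity as $r_i\to0$. Every node lies on a cycle. Hence the feasible sublevel sets in (2) are compact subsets of $\mathbb R^m_{>0}$, and the infimum is positive and attained. By homogeneity, $\operatorname{spr}M(r)=1$ at a minimizer.

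Let $u$ and $w$ be positive left and right Perron vectors of $M(r)$ with $u^\top w=1$, and let $q_{ij}:=u_iM_{ij}w_j$. This is a circulation of total mass one, with $q_i=u_iw_i$. The left-hand side of (10) equals $\sum_{j\to i}q_{ij}(\log w_i-\log w_j)$, which is zero.

The Perron eigenvalue is simple, hence smooth in $r$, and
$$-r_i\frac{\partial}{\partial r_i}\operatorname{spr}M(r)=q_i+\sum_{j\ne i}(q_{ij}+q_{ji})\frac{r_i}{r_i+r_j}.$$
By the Lagrange multiplier rule, this expression equals $\kappa n_ir_i$ with $\kappa$ independent of $i$. Summing over $i$ gives $\kappa\Gamma=2$, and (9) follows. $\blacksquare$

### D. Proof of Lemma 4

Fix $T>0$, and let $\Lambda:=\sum_{j\to i}\lambda_{ij}=\sum_i\lambda_i$ and $\Delta:=\sum_id_i^-$. For a signal $A:[0,T)\to\mathcal A$ with $\Phi:=\Phi(T,0)$, let
$$Z:=\det(I+\Phi^\top\Phi)\le2^n\omega(\Phi)^2.$$
By the Cauchy–Binet formula, $Z$ is the sum of the squares of all minors of $\Phi$, including the empty minor $1$. We bound the mean of $Z$ from below for a random signal.

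*Step 1: expansion of the minors.* A *history* $\zeta$ consists of a set $S$ of initially occupied nodes and a finite sequence of hops $j_l\to i_l$ along edges, at times $0<t_1<t_2<\dots<T$. Each hop must move a particle from an occupied node to an empty one. Let $S_t$ be the occupied set at time $t$, and let $\pi(i)$ be the final position of the particle that starts at $i$. Let $d\zeta$ denote counting measure on the discrete data times Lebesgue measure on the hop times. Define
$$D(\zeta):=\exp\int_0^T\sum_{i\in S_t}d_i\,dt\ \ge\ e^{-\Delta T}.$$

The generator of $\wedge^k\Phi(t,0)$ acts on a wedge of standard basis vectors in two ways. It multiplies the wedge by the sum of the corresponding $d_i$, and it replaces one factor $\mathbf e_j$ by $A_{ij}\mathbf e_i$, which gives zero if $\mathbf e_i$ is already a factor. Iterating the variation of constants formula gives, for $S=\{s_1<\dots<s_k\}$,
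$$\Phi\mathbf e_{s_1}\wedge\dots\wedge\Phi\mathbf e_{s_k}=\int D(\zeta)\prod_lA_{i_lj_l}(t_l)\ \mathbf e_{\pi(s_1)}\wedge\dots\wedge\mathbf e_{\pi(s_k)}\,d\zeta.\tag{15}$$
The integral is over the histories starting from $S$ and converges absolutely. The sum over all $S$ of the squared norms of (15) is $Z$.

*Step 2: the random signal.* At each time, every node has the role of *sender* or *receiver*. The initial roles are uniform, and node $i$ flips its role at the times of a Poisson process of rate $\lambda_i/2$. All these choices are independent.

A *slot* of the edge $j\to i$ is a maximal subinterval of $[0,T)$ on which $j$ is a sender and $i$ is a receiver. Give every slot of every edge an independent uniform sign. Let $A_{ij}(t)=\pm b_{ij}$ on a slot, according to its sign, and $A_{ij}(t)=0$ outside the slots.

Condition on the roles. Only *admissible* histories, in which every hop lies in a slot of its edge, contribute to (15). Arrivals and departures alternate at each node. So in an admissible history, any two hops involving the same node are separated by a flip of that node. It follows that no slot is used twice, and that used slots whose edges share a node are disjoint in time. The set $\mathcal I$ of used slots therefore determines the order of the hops at each node.

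A collection of timed hops is a history exactly when arrivals and departures alternate at every node, starting with a departure at the nodes of $S$ and with an arrival elsewhere. The map $\pi$ also depends only on $S$ and the order of hops at each node, because a particle that arrives at a node leaves by the next hop there. Hence, up to a null set, the admissible histories with given $(S,\mathcal I)$ fill the box $\prod_{I\in\mathcal I}I$, and $\pi$ is constant on this box. There is no cancellation in (15) within a box.

The products of signs belonging to distinct sets $\mathcal I$ are orthonormal. Averaging over the signs, and summing over the pairs $(S,\mathcal I)$ that occur, we obtain
$$\mathbb E[Z\mid\text{roles}]\ge e^{-2\Delta T}\sum_{(S,\mathcal I)}\prod_{I\in\mathcal I}b_I^2|I|^2=e^{-2\Delta T}\int_{\zeta\text{ admissible}}\prod_lb_{i_lj_l}^2|I_l|\,d\zeta.\tag{16}$$
Here $b_I$ is the gain of the edge of the slot $I$, $|I|$ is its length, and $I_l$ is the slot containing hop $l$.

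*Step 3: averaging over the roles.* Fix a history $\zeta$. Let $g_i(t)$ be the time elapsed since the last hop involving node $i$ strictly before $t$, or since time $0$ if there is none.

Consider the following event. Each node flips exactly once before its first hop, exactly once between any two of its consecutive hops, and at no other time. Each node that has a hop starts in the role opposite to the one needed for its first hop. On this event, $\zeta$ is admissible.

Suppose that hop $l$ is $j\to i$, and write $g=g_i(t_l)$ and $g'=g_j(t_l)$. If the preceding flips of $i$ and $j$ occur at times $t_l-u$ and $t_l-u'$, then $|I_l|\ge\min\{u,u'\}$. Moreover,
$$\int_0^g\!\!\int_0^{g'}\min\{u,u'\}\,du'\,du\ge\tfrac13gg'\min\{g,g'\}.$$
A prescribed set of $k$ flip times of node $i$ has density $(\lambda_i/2)^ke^{-\lambda_iT/2}$. Each flip is assigned to exactly one hop, so the integral over the flip times factorizes. Therefore (16) and Tonelli's theorem give
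$$\mathbb EZ\ge2^{-n}e^{-2\Delta T-\Lambda T/2}\int\prod_l\lambda_{i_lj_l}X_{i_lj_l}(t_l)\,d\zeta,\tag{17}$$
where the integral is over all histories and
$$X_{ij}(t):=\frac{b_{ij}^2}{12\lambda_{ij}(\lambda_i+\lambda_j)}\cdot\big(\lambda_ig_i(t)\big)\cdot\big(\lambda_jg_j(t)\big)\cdot\big((\lambda_i+\lambda_j)\min\{g_i(t),g_j(t)\}\big).\tag{18}$$

*Step 4: comparison with the exclusion process.* Let $\mathbf P$ be the law of the following Markov chain, and let $\mathbf E$ be its expectation. The initial set is uniform among all $2^n$ subsets. The hop $j\to i$ occurs at rate $\lambda_{ij}$ whenever the event $F_{ij}(t):=\{j\in S_t,\ i\notin S_t\}$ holds.

The total rate into a set $S$ minus the total rate out of it is
$$\sum_{i\in S,\,j\notin S}(\lambda_{ij}-\lambda_{ji}),$$
which is zero because $\lambda$ is a circulation. So the uniform distribution is stationary, and $\mathbf P(F_{ij}(t))=1/4$ for all $t$.

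The density of $\mathbf P$ with respect to $d\zeta$ is $2^{-n}e^{-R}\prod_l\lambda_{i_lj_l}$, where
$$R:=\int_0^T\sum_{j\to i}\lambda_{ij}1_{F_{ij}(t)}\,dt,\qquad\mathbf ER=\frac{\Lambda T}4.$$
Thus the right-hand side of (17) equals $e^{-2\Delta T-\Lambda T/2}\,\mathbf E\big[e^R\prod_lX_{i_lj_l}(t_l)\big]$. Apply Jensen's inequality. Since $X_{ij}(t)$ depends only on the history before $t$, the expected sum over hops can be computed from their intensities. This gives
$$\log\mathbb EZ\ge-2\Delta T-\frac{\Lambda T}4+\sum_{j\to i}\frac{\lambda_{ij}}4\int_0^T\mathbf E\big[\log X_{ij}(t)\,\big|\,F_{ij}(t)\big]\,dt.\tag{19}$$
The variables $X_{ij}$ are bounded above for fixed $T$, and the next estimate shows that the negative parts of their logarithms are integrable.

Let $0<u\le t$. If $F_{ij}(t)$ holds and $g_i(t)<u$, then a particle has left $i$ during $(t-u,t)$. By stationarity, the expected number of such departures is $\lambda_iu/4$. The same argument applies to arrivals at $j$. Hence
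$$\mathbf P\big(g_i(t)<u\mid F_{ij}(t)\big)\le\lambda_iu,\qquad\mathbf P\big(g_j(t)<u\mid F_{ij}(t)\big)\le\lambda_ju.$$

Choose $t_*>0$ with $t_*\geq1/\lambda_i$ for all nonisolated nodes, and let $\Theta$ be any of the last three factors in (18). These inequalities, with a union bound for the third factor, show that
$$\mathbf P(\Theta<y\mid F_{ij}(t))\le y\qquad\text{for }0<y\le\min\{1,t/t_*\}.$$
Consequently,
$$\mathbf E\big[(\log\Theta)^-\mid F_{ij}(t)\big]=\int_0^1\mathbf P(\Theta<y\mid F_{ij}(t))\,\frac{dy}y\le1+\big(\log(t_*/t)\big)^+.$$
The last term has integral $t_*$ over $t>0$. Substituting into (19), we obtain
$$\log\mathbb EZ\ge T\Big(-2\Delta+\frac14\sum_{j\to i}\lambda_{ij}\Big(\log\frac{b_{ij}^2}{12\lambda_{ij}(\lambda_i+\lambda_j)}-4\Big)\Big)-\frac{3\Lambda t_*}4=2\beta^*T-\frac{3\Lambda t_*}4.$$
So there is a $c>0$ such that, for every $T$, some signal with finitely many switches satisfies $\omega(\Phi(T,0))\ge ce^{\beta^*T}$.

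*Step 5: a periodic signal.* Let $\mathcal B_k$ be the bounded set of matrices $\wedge^k\Phi(1,0)$ generated by piecewise-constant signals $[0,1)\to\mathcal A$. Taking integer $T$ in Step 4 shows that, for some $k$, the joint spectral radius of $\mathcal B_k$ is at least $e^{\beta^*}$.

The Berger–Wang theorem [24] states that the joint spectral radius of a bounded set of matrices is the supremum of $\operatorname{spr}(B_L\cdots B_1)^{1/L}$ over all finite products of its elements. Hence some signal on an interval $[0,L)$ satisfies $\operatorname{spr}(\wedge^k\Phi(L,0))>e^{\beta L}$. The left-hand side is a product of $k$ eigenvalue moduli of $\Phi(L,0)$. So the periodic extension of this signal satisfies $\chi(A)>\beta$. $\blacksquare$
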